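# On the optimal cost of generalized Newton methods for operator inclusions near the Kantorovich boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu and Singh solve the inclusion \(Fx+Gx+Tx\ni0\) in a Hilbert space by iterating a Newton operator with frozen derivative, under a Kantorovich condition \(h<(1-c)^2/2\). Their convergence factor tends to 1 at the boundary of this condition. We show that the skew part of \(F'\) decides whether this loss is necessary. Let \(F'\) be \(K\)-Lipschitz, let its skew part be \(\kappa K\)-Lipschitz, \(0\le\kappa\le1\), and put \(\Delta=\sqrt{1-2h/(1-c)^2}+1-\kappa\). For \(h\le(1-c)^2/2\), we reach the scaled accuracy \(\varepsilon\le1\) with
\[
O\!\left(\frac{\log(2+\Delta/\varepsilon)}{(1-c)(\Delta+\varepsilon)}\right)
\]
evaluations of the same operator. In infinite dimension, for \(h\ge3(1-c)^2/8\) and \(\varepsilon\le10^{-3}\), this order is optimal, even among randomized methods that know \(F\) and \(T\) and access \(G\) through the frozen resolvent. On the boundary, such methods therefore admit a dimension-free linear rate exactly when \(\kappa<1\). This includes every gradient \(F\) satisfying the hypotheses, with no smoothness or symmetry required of \(G\) or \(T\).

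*2020 Mathematics Subject Classification.* 49M15, 47J22, 65Y20.

*Keywords.* Generalized Newton method, Kantorovich condition, maximal monotone operator, S-iteration, lower complexity bound.

## 1. Introduction

Throughout, \(H\) is a real Hilbert space and \(B_r[x]\) is the closed ball of radius \(r\) about \(x\). We write \(F'_x\) for the Fréchet derivative of \(F\) at \(x\), and \(C\) for positive absolute constants.

**Definition 1.1.**

(i) The *skew part* of a bounded linear operator \(U\) is \(\operatorname{sk}U=(U-U^*)/2\).

(ii) A map \(J:H\to H\) is *firmly nonexpansive* if \(\|Jx-Jy\|^2\le\langle Jx-Jy,x-y\rangle\) for all \(x,y\). Equivalently, \(2J-I\) is nonexpansive, or \(J^{-1}-I\) is maximal monotone (see [1]).

We study the problem
\[
\text{find } x \text{ such that } Fx+Gx+Tx\ni0. \tag{1}
\]
Here \(G:H\to2^H\) is maximal monotone, \(F\) is differentiable on a neighbourhood of a ball \(B_r[x_0]\), and \(T\) is \(L\)-Lipschitz on that ball. Taking \(G=0\) gives equations with a nondifferentiable term, and taking a normal cone gives variational inequalities. The hypotheses of Uko [12] and of Sahu and Singh [9] are the following, with \(\beta,K>0\).

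- **(A1)** \(\|Fx_0+Tx_0+y_0\|\le\beta\) for some \(y_0\in Gx_0\).
- **(A2)** \(\langle F'_{x_0}x,x\rangle\ge\eta\|x\|^2\) for all \(x\in H\).
- **(A3)** \(\|F'_x-F'_y\|\le K\|x-y\|\) on \(B_r[x_0]\).
- **(A4)** \(G-K_0I\) is monotone, where \(K_0\ge0\) and \(\mu=\eta+K_0>0\).

Put \(c=L/\mu\), \(b=1-c\), \(d=\beta/\mu\) and \(h=Kd/\mu\). We always assume \(c<1\) and \(h\le b^2/2\), and we set
\[
\delta=\sqrt{1-2h/b^2},\qquad \ell=b\mu/K,\qquad r=(1-\delta)\ell,\qquad\gamma=1-b\delta .
\]
The solutions of (1) in the ball are the fixed points of the generalized Newton operator
\[
Ax=J(F'_{x_0}x-Fx-Tx),\qquad J=(F'_{x_0}+G)^{-1}. \tag{2}
\]
Uko analysed the iteration \(w_{n+1}=Aw_n\) for \(T=0\). Sahu and Singh added the term \(T\) and used the S-iteration
\[
x_{n+1}=A\big((1-\alpha)x_n+\alpha Ax_n\big),\qquad0<\alpha<1. \tag{3}
\]

**Theorem 1.2** ([9, Theorems 2.4 and 2.5]). *Assume (A1)–(A4) and \(h<b^2/2\). Then \(A\) is a \(\gamma\)-contraction of \(B_r[x_0]\) into itself, and (3) converges to its fixed point with factor \(\gamma(1-\alpha+\alpha\gamma)\).*

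As \(h\to b^2/2\), this estimate requires of order \(1/(1-\gamma)\) evaluations of \(A\) per digit. On the boundary \(h=b^2/2\), the majorant method [6, 13] gives only an error of order \(1/n\). This is the true order for (3) already on the real line (Example 3.3). We ask how much any method built from \(A\) can gain.

Earlier work does not settle this question.

- For general contractions, deterministic methods cannot improve the factor \(\gamma\). See Nemirovsky and Yudin [7], Park and Ryu [8], and Jang and Ryu [5], who also allow derivative information. These results do not use the structure (2).
- Cutting-plane methods (see [11]) have costs that grow with the dimension.
- For smooth equations with a suitable singular root, the chord method is sublinear [3], while Broyden's method is locally linear [4]. These results assume smoothness and a prescribed structure of the singularity. Neither is available in (1).

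Our answer depends on one further constant.

- **(A5)** \(\|\operatorname{sk}(F'_x-F'_y)\|\le\kappa K\|x-y\|\) on \(B_r[x_0]\), where \(0\le\kappa\le1\).

With \(\kappa=1\), this follows from (A3). With \(\kappa=0\), it holds whenever \(F\) is the sum of a gradient and an affine operator. Define
\[
\Delta=\delta+1-\kappa,\qquad \Phi(\varepsilon)=\frac{\log(2+\Delta/\varepsilon)}{b(\Delta+\varepsilon)} .
\]
Theorem 2.5 shows that \(C\Phi(\varepsilon)\) evaluations of \(A\) give an error of at most \(\varepsilon\ell\), for \(0<\varepsilon\le1\). Theorem 3.1 gives a matching lower bound when \(\dim H=\infty\), \(\delta\le1/2\) and \(\varepsilon\le10^{-3}\). In this range, the best possible replacement for the gap \(1-\gamma\) is, up to absolute constants,
\[
b\Delta=1-\gamma+(1-c)(1-\kappa).
\]

The main point is that for \(\kappa<1\) the hypotheses leave room for only one slow direction, and the first Newton step identifies it well enough. We bisect along that direction and take averaged Newton steps across it. Treating a few slow directions separately is the idea of the recursive projection method of Shroff and Keller [10]. The lower bound uses the chain technique of [7], with thresholds as in [2, 5] and random directions as in [2].

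After translating and rescaling the variable, and multiplying (1) by a positive number, we may assume from now on that
\[
x_0=0,\quad\mu=\ell=1,\quad K=b,\quad L=c,\quad \beta=d=\tfrac b2(1-\delta^2),\quad r=1-\delta .
\]
If \(A0=0\), then \(0\) solves (1). Otherwise put
\[
e=\frac{A0}{\|A0\|},\qquad x^\perp=x-\langle x,e\rangle e,\qquad
\Omega=\{x\in B_r[0]:\|x-e\|+2\|x\|\le2\}.
\]
The set \(\Omega\) is closed and convex, and it contains the solution by Lemma 2.3. Let \(\Pi\) be the metric projection onto \(\Omega\). By rotational symmetry, computing \(\Pi\) is a planar problem.

**Algorithm 1.3.** Suppose \(\Delta>0\). Put \(\sigma=b\Delta/1024\), \(m=\lceil12/\sigma\rceil\) and \(n_0=\lceil2/(b\Delta)\rceil\). Compute \(w=A^{n_0}0\), and set \(t=\langle w,e\rangle\), \(y=w^\perp\) and \(u=\rho=\Delta\). Then repeat the following stage.

1. Set \(p_0=te+y\). For \(0\le j<m\), compute
\[
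\xi_j=\Pi p_j,\qquad q_j=\tfrac12(\xi_j+A\xi_j),\qquad
p_{j+1}=\begin{cases}q_j,&u\le\rho,\\ te+q_j^\perp,&u>\rho.\end{cases}
\]
2. Set \(s=0\) if \(u\le\rho\), and \(s=\sum_{j<m}(t-\langle q_j,e\rangle)\) otherwise.
3. If \(|s|u\le\rho^2\), perform a *halving*: output \(\frac1m\sum_{j<m}\xi_j\), replace \(y\) by \(\frac1m\sum_{j<m}p_j^\perp\), and replace \(\rho\) by \(\rho/2\).
4. Otherwise perform a *cut*: replace \(t\) by \(t-\frac u4\operatorname{sgn}s\), and then \(u\) by \(3u/4\).

## 2. Convergence analysis

Write \(A=JE\), where
\[
E=bQ+R,\qquad Qx=-\frac{Fx-F0-F'_0x}{b},\qquad Rx=-F0-Tx .
\]
On \(B_r[0]\), the maps \(R\), \(Q'\) and \(\operatorname{sk}Q'\) have Lipschitz constants \(c\), \(1\) and \(\kappa\). Also \(Q0=0\) and \(Q'_0=0\), so
\[
\|Qx-Qy\|\le\|x-y\|\int_0^1\|y+\tau(x-y)\|\,d\tau\le\frac{\|x\|+\|y\|}2\,\|x-y\|. \tag{4}
\]
By (A2), (A4) and Minty's theorem [1], \(J\) is defined on all of \(H\) and is firmly nonexpansive. By (A1), \(Jy_0=0\) and \(\|E0-y_0\|\le d\).

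We prepare the convergence theorem with four lemmas. The first is the classical majorant argument.

**Lemma 2.1.** *The operator \(A\) has exactly one fixed point \(x^*\) in \(B_r[0]\). The points \(A^n0\) lie in this ball, and \(\|A^n0-x^*\|\le2/(bn)\) for \(n\ge1\).*

**Proof.** Let \(t_0=0\) and \(t_{n+1}=d+ct_n+bt_n^2/2\). This sequence increases to \(r\). Since \(\|A0\|\le d\), induction with (4) gives \(\|A^{n+1}0-A^n0\|\le t_{n+1}-t_n\). Hence \(A^n0\) converges to a fixed point \(x^*\), with error at most \(a_n=r-t_n\). The identity
\[
a_{n+1}=a_n(1-b\delta-ba_n/2) \tag{5}
\]
gives \(1/a_{n+1}\ge1/a_n+b/2\). Finally, for distinct points of the ball the integral in (4) is less than 1, by strict convexity. This proves uniqueness. □

The next lemma is the only place where (A5) enters. For gradients, it is a relative of the familiar second-order condition at the maximum of a cubic form on a sphere.

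**Lemma 2.2.** *If \(f,g\) are orthonormal and \(0\le\tau\le r\), then*
\[
3\langle Q'_{\tau f}f,f\rangle+7\langle Q'_{\tau f}g,g\rangle\le(8+2\kappa)\tau .
\]

**Proof.** On the disc of radius \(r\), define
\[
q(\tau,\zeta)=(q_1,q_2)=\big(\langle Q(\tau f+\zeta g),f\rangle,\ \langle Q(\tau f+\zeta g),g\rangle\big).
\]
Its derivative is 1-Lipschitz. By Rademacher's theorem, \(q''\) exists almost everywhere and is a symmetric bilinear map of norm at most 1. Take the unit vectors \(a_\pm=(\sqrt3/2,\pm1/2)\) and \(k_\pm=(1/2,\pm\sqrt3/2)\). Averaging the two inequalities \(\langle q''(a_\pm,a_\pm),k_\pm\rangle\le1\) gives
\[
3\,\partial_\tau^2q_1+\partial_\zeta^2q_1+6\,\partial_\tau\partial_\zeta q_2\le8 .
\]
By (A5), the function \(\partial_\zeta q_1-\partial_\tau q_2\) is \(2\kappa\)-Lipschitz. Thus \(\partial_\zeta^2q_1\ge\partial_\tau\partial_\zeta q_2-2\kappa\), and
\[
\partial_\tau\,(3\,\partial_\tau q_1+7\,\partial_\zeta q_2)\le8+2\kappa\quad\text{almost everywhere.}
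\]
The function in parentheses is Lipschitz and vanishes at the origin. Integrate along almost every line \(\zeta=\text{const}\), and pass to \(\zeta=0\) by continuity. □

Since \(A0\ne0\), we have \(x^*\neq0\). Write \(x^*=(1-\omega)f\), where \(\|f\|=1\) and \(\delta\le\omega<1\). Introduce the quadratic form
\[
P(v)=\|v\|^2-\langle Q'_{x^*}v,v\rangle .
\]
It is nonnegative, because \(\|Q'_{x^*}\|\le1\).

**Lemma 2.3.** *We have \(\|e-f\|\le\sqrt2\,\omega\), \(x^*\in\Omega\) and \(P(f)\le5\omega/2\).*

**Proof.** Put \(a=1-\omega\). By (4), \(\|A0-x^*\|\le ca+ba^2/2\). Therefore
\[
\langle A0,f\rangle\ge a-ca-ba^2/2=\tfrac b2(1-\omega^2).
\]
Since \(\|A0\|\le b/2\), we get \(\langle e,f\rangle\ge1-\omega^2\), which is the first claim. The second follows from
\[
\|x^*-e\|^2=\omega^2+a\|e-f\|^2\le3\omega^2 .
\]

Firm nonexpansiveness at the points \(Ex^*\) and \(y_0\) gives
\[
a\le\langle Ex^*-y_0,f\rangle\le b/2+ca+b\langle Qx^*,f\rangle .
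\]
Hence \(\langle Qx^*,f\rangle\ge a-1/2=(a^2-\omega^2)/2\). The function \(\psi(\tau)=\tau-\langle Q'_{\tau f}f,f\rangle\) is nonnegative and 2-Lipschitz, with \(\psi(0)=0\). It follows that
\[
\frac{\psi(a)^2}{4}\le\int_0^a\psi(\tau)\,d\tau=\frac{a^2}2-\langle Qx^*,f\rangle\le\frac{\omega^2}2 .
\]
Thus \(P(f)=\omega+\psi(a)\le(1+\sqrt2)\,\omega\). □

**Lemma 2.4.** *Let \(p\in H\), \(\xi=\Pi p\) and \(q=\frac12(\xi+A\xi)\). Then*
\[
\|q-x^*\|^2\le\|p-x^*\|^2-\sigma\|(p-x^*)^\perp\|^2-\frac b{32}\|\xi-x^*\|^3. \tag{6}
\]

**Proof.** Put
\[
v=\xi-x^*,\qquad\chi=1-\frac{\|\xi\|+\|x^*\|}2,\qquad\Gamma=\|v\|^2-\langle Q\xi-Qx^*,v\rangle .
\]
By (4), \(\Gamma\ge\chi\|v\|^2\). We have \(\delta\le\chi\) and \(\omega\le2\chi\). Also \(\|v\|\le\|\xi-e\|+\|x^*-e\|\le4\chi\), since both points lie in \(\Omega\). Together with Taylor's formula, these facts give
\[
\delta\|v\|^2\le\Gamma,\quad\omega\|v\|^2\le2\Gamma,\quad\|v\|^3\le4\Gamma,\quad P(v)\le\Gamma+\tfrac12\|v\|^3\le3\Gamma. \tag{7}
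\]

Write \(v=v_1f+v'\) with \(v'\perp f\). Lemma 2.2, applied at \(x^*\), yields
\[
2(1-\kappa)\|v'\|^2\le3P(f)\|v'\|^2+7P(v').
\]
Since \(P\) is nonnegative, \(P(v')\le2P(v)+2v_1^2P(f)\). Hence
\[
(1-\kappa)\|v'\|^2\le7P(v)+7P(f)\|v\|^2 .
\]
By Lemma 2.3, \(P(f)\le5\omega/2\) and
\[
\|v^\perp\|^2-\|v'\|^2=\langle v,f-e\rangle\langle v,f+e\rangle\le3\omega\|v\|^2 .
\]
It follows that \((1-\kappa)\|v^\perp\|^2\le7P(v)+21\omega\|v\|^2\le63\Gamma\). Adding the first inequality of (7), we obtain
\[
\Delta\|v^\perp\|^2\le64\,\Gamma. \tag{8}
\]

Next let \(k=E\xi-Ex^*\) and \(a=A\xi-x^*\). Then \(\|a\|\le\|k\|\le\|v\|\) and \(\langle k,v\rangle\le\|v\|^2-b\Gamma\). Firm nonexpansiveness gives \(\|2a-k\|\le\|k\|\), so \(2\langle a,v\rangle\le2\|v\|^2-b\Gamma\). Using (7) and (8), we find
\[
\|q-x^*\|^2=\tfrac14\|v+a\|^2\le\|v\|^2-\tfrac b4\Gamma\le\|v\|^2-2\sigma\|v^\perp\|^2-\tfrac b{32}\|v\|^3 .
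\]
Finally,
\[
\|v\|^2\le\|p-x^*\|^2-\|p-\xi\|^2,\qquad\|(p-x^*)^\perp\|^2\le2\|v^\perp\|^2+2\|p-\xi\|^2 .
\]
Since \(2\sigma\le1\), (6) follows. □

We can now prove the semilocal convergence of Algorithm 1.3.

**Theorem 2.5.** *Assume (A1)–(A5), \(c<1\) and \(h\le b^2/2\).*

*(a) If \(\Delta>0\) and \(A0\neq0\), Algorithm 1.3 evaluates \(A\) only in \(B_r[0]\). Its successive outputs \(z_0,z_1,\dots\) satisfy*
\[
\|z_i-x^*\|\le4^{-i/3}\Delta,
\]
*and \(z_i\) is produced within \(n_0+(4i+1)m\) evaluations.*

*(b) For \(0<\varepsilon\le1\), a point within distance \(\varepsilon\) of \(x^*\) can be found deterministically with at most \(C\Phi(\varepsilon)\) evaluations of \(A\).*

**Proof.** (a) Write \(x^*=t^*e+y^*\) with \(y^*\perp e\). We claim that every stage begins with
\[
|t-t^*|\le u,\qquad\|y-y^*\|\le\rho. \tag{9}
\]
Initially this holds by Lemma 2.1. Consider a stage that satisfies (9), and put
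\[
\Sigma=\sum_{j<m}\Big(\sigma\|p_j^\perp-y^*\|^2+\frac b{32}\|\xi_j-x^*\|^3\Big).
\]
If \(u\le\rho\), summing (6) gives \(\Sigma\le u^2+\rho^2\le2\rho^2\).

If \(u>\rho\), put \(s_j=t-\langle q_j,e\rangle\). Then
\[
\|p_j-x^*\|^2=(t-t^*)^2+\|p_j^\perp-y^*\|^2,\qquad
\|q_j-x^*\|^2=(t-t^*-s_j)^2+\|p_{j+1}^\perp-y^*\|^2 .
\]
Summing (6) now gives
\[
0\le\Sigma\le\rho^2+2s(t-t^*). \tag{10}
\]

At a cut we have \(u>\rho\) and \(|s|u>\rho^2\). By (10), \((t^*-t)\operatorname{sgn}s<u/2\), so the cut preserves (9).

At a halving we have \(\Sigma\le3\rho^2\) in both cases. Since \(\sigma m\ge12\), convexity shows that the new \(y\) and the output \(z\) satisfy
\[
\|y-y^*\|^2\le\frac{\rho^2}4,\qquad\|z-x^*\|^3\le\frac{96\rho^2}{bm}\le\frac{\Delta\rho^2}{128},
\]
where \(\rho\) is the value before the halving. Thus (9) is preserved again. Since \(z_i\) is produced with \(\rho=2^{-i}\Delta\), the error estimate follows.

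After \(i\) halvings and \(k\) cuts, \(u/\rho=2^i(3/4)^k\). A further cut requires this ratio to exceed 1, and hence \(k<3i\). At most \(3i\) cuts therefore precede \(z_i\), which is produced within \(4i+1\) stages.

(b) If \(\varepsilon\ge\Delta\), apply Lemma 2.1 with \(n=\lceil2/(b\varepsilon)\rceil\). Otherwise apply (a) with \(i=\lceil\frac32\log_2(\Delta/\varepsilon)\rceil\). □

## 3. Lower bounds

A *method with \(n\) evaluations* of an operator chooses each evaluation point, and then its output, as an arbitrary measurable function of the previous answers and a random seed. It is *\(\varepsilon\)-accurate* if, for every problem satisfying (A1)–(A5) with the given constants, its output is within \(\varepsilon\) of \(x^*\) with probability at least \(2/3\). The method may use those constants and \(y_0\).

**Theorem 3.1.** *Let \(\dim H=\infty\), \(0\le c<1\), \(3b^2/8\le h\le b^2/2\), \(0\le\kappa\le1\) and \(0<\varepsilon\le10^{-3}\).*

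*(a) An \(\varepsilon\)-accurate method that knows \(F\) and \(T\) completely, and accesses \(G\) by \(n\) evaluations of \(J\), satisfies \(n+1\ge\Phi(\varepsilon)/C\).*

*(b) An \(\varepsilon\)-accurate method that knows \(F\) and \(G\) completely, and accesses \(T\) by \(n\) evaluations, satisfies \(n+1\ge c\,\Phi(\varepsilon)/C\).*

**Proof.** We may assume \(c>0\) in (b). We construct \(Q\), \(R\) and a firmly nonexpansive \(J\) on all of \(H\), and set
\[
F=\eta I-bQ,\qquad T=-R,\qquad G=(J^{-1}-I)+K_0I .
\]
Then \(G\) is maximal monotone and (A4) holds. Our \(Q\) will be quadratic, so (A2) holds and \((F'_0+G)^{-1}=J\).

The hypothesis on \(h\) means that \(\delta\le1/2\). Fix any unit vector \(e\), and let \(Y\) be its orthogonal complement. Define
\[
\theta=\frac\Delta4+46\varepsilon\le\frac12,\quad\omega=\sqrt{\delta^2+\theta^2},\quad t=1-\omega,\quad s=\frac{1+\kappa}2,\quad w=c+bst .
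\]
Then
\[
\tfrac17\le w<1,\qquad1-w=b(1-st)\le b\min\{1,\Delta+\theta\}. \tag{11}
\]

*Step 1: the smooth term.* Put \(a=2s^2-1\in[-\frac12,1]\), and for \(y\in Y\) let
\[
Q(\tau e+y)=\tfrac12(\tau^2-a\|y\|^2)\,e+s\tau y .
\]
We have
\[
4\|Q(\tau e+y)\|^2=\tau^4+2\tau^2\|y\|^2+a^2\|y\|^4\le\|\tau e+y\|^4 .
\]
For unit vectors \(x,v\), the identity \(Q'_xv=\frac12\big(Q(x+v)-Q(x-v)\big)\) and the parallelogram law give \(\|Q'_xv\|\le1\). As \(Q'_x\) is linear in \(x\), (A3) holds. Direct differentiation gives
\[
\|\operatorname{sk}Q'_{\tau e+y}\|=\frac{a+s}2\|y\|=\frac{\kappa(3+\kappa)}4\|y\|\le\kappa\|y\|,
\]
so (A5) holds too.

*Step 2: the chain.* Put \(\lambda=w/(2-w)\) in case (a), and \(\lambda=c/(1-bst)\) in case (b). In both cases \(0<\lambda<1\). By (11),
\[
\log(1/\lambda)\le1/\lambda-1\le Mb(\Delta+\theta), \tag{12}
\]
where \(M=14\) in case (a) and \(M=1/c\) in case (b).

Let \((f_j)_{j\in\mathbb Z}\) be an orthonormal family in \(Y\), to be chosen in Step 4. Put \(\zeta_j=\zeta_0\lambda^{2|j|}\) and \(y^*=\sum_j\zeta_jf_j\), with \(\zeta_0>0\) chosen so that \(\|y^*\|=\theta/16\). Let \(\pi\) be the projection onto the unit ball of \(Y\), and define
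\[
Wy=\sum_{j\in\mathbb Z}\big(\langle\pi y,f_j\rangle-(1-\lambda)\zeta_j\big)_+\,f_{j+1}. \tag{13}
\]
By Bessel's inequality, \(W\) is well defined and nonexpansive. It vanishes at every \(y\) whose coordinates \(\langle y,f_j\rangle\) are all nonpositive. Moreover \(Wy^*=\lambda\sum_j\zeta_jf_{j+1}\). Hence
\[
p':=\frac{1-w}{1-\lambda}\,(y^*-\lambda Wy^*)=(1-w)\,\frac{1-\lambda^4}{1-\lambda}\sum_{j\le0}\zeta_jf_j,\qquad\|p'\|\le\frac{b\theta}4 .
\]
Set
\[
p_1=\tfrac b2\big(1-\omega^2+a\|y^*\|^2\big),\qquad p=p_1e+p',\qquad x^*=te+y^* .
\]

*Step 3: the two problems.* In case (a), take
\[
Rx=cx,\qquad J(\tau e+y)=\tau e+\tfrac12\big(y+wW(y/w)\big)+p,\qquad y_0=-p_1e-2p' .
\]
In case (b), take
\[
R(\tau e+y)=c\tau e+cWy+p,\qquad J=I,\qquad y_0=0 .
\]
In both cases \(R\) is \(c\)-Lipschitz, \(2J-I\) is nonexpansive, and \(Jy_0=0\). In particular, \(y_0\in G0\).

We check that \(J(bQx^*+Rx^*)=x^*\). The component along \(e\) is
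\[
ct+\tfrac b2(t^2-a\|y^*\|^2)+p_1=t .
\]
The component in \(Y\) is \(\frac w2(y^*+Wy^*)+p'\) in case (a), and \(bst\,y^*+cWy^*+p'\) in case (b). Both equal \(y^*\), because \((1-w)/(1-\lambda)\) equals \(1-w/2\) and \(1-bst\), respectively.

To verify (A1), put \(X=1-\delta^2\ge3/4\) and \(k=\theta^2-\|y^*\|^2=255\theta^2/256\le1/4\). Then \(0<p_1\le\frac b2(X-k)\) and \(k(2X-k)\ge5k/4\ge\theta^2\). Thus
\[
\|F0+T0+y_0\|^2\le p_1^2+4\|p'\|^2\le\frac{b^2}4\big((X-k)^2+\theta^2\big)\le\frac{b^2X^2}4=\beta^2 .
\]
Since \(\omega+\delta\le4/3\), we also have
\[
r^2-t^2=\theta^2\,\frac{2-\omega-\delta}{\omega+\delta}\ge\frac{\theta^2}2\ge\|y^*\|^2 .
\]
So \(x^*\in B_r[0]\), and it is the solution given by Lemma 2.1.

*Step 4: hiding the chain.* Choose positive integers \(m_j\), \(j\ge1\), so large that
\[
n\sum_{j\ge1}\frac1{m_j(1-\lambda)^2\zeta_j^2}\le\frac18. \tag{14}
\]
From an orthonormal sequence in \(Y\), select fixed vectors \(f_j\), \(j\le0\), and disjoint further blocks of sizes \(m_1,m_2,\dots\). Independently for each \(j\ge1\), let \(f_j\) be a uniformly chosen vector of the \(j\)th block, multiplied by a uniform random sign.

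The vectors \(p\) and \(y_0\), and the operators known to the method, do not depend on these choices. Each evaluation can be answered by one evaluation of \(W\).

Consider a simulated run in which the \(i\)th evaluation uses only the terms \(j<i\) of (13). The \(i\)th argument \(y\) passed to \(W\) is then independent of \((f_j)_{j\ge i}\). Hence \(\mathbb E\langle\pi y,f_j\rangle^2\le1/m_j\) for \(j\ge i\). By Markov's inequality and (14), all omitted terms in all \(n\) answers vanish with probability at least \(7/8\). On this event, the simulated run and the true run coincide.

The simulated output \(\hat x\) is independent of the symmetrically distributed vector \(\varphi=\sum_{j>n}\zeta_jf_j\). With probability at least \(1/2\) we therefore have \(\langle\hat x,\varphi\rangle\le0\). Since \(\langle x^*,\varphi\rangle=\|\varphi\|^2\), this implies
\[
\|\hat x-x^*\|\ge\|\varphi\|=\frac\theta{16}\,\frac{\lambda^{2n+2}}{\sqrt{1+\lambda^4}}\ge\frac\theta{23}\,\lambda^{2n+2}.
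\]
The true run thus has at least this error with probability at least \(3/8\). By averaging, the same holds for some fixed family \((f_j)\).

As \(3/8>1/3\), an \(\varepsilon\)-accurate method must satisfy \(\theta\lambda^{2n+2}\le23\varepsilon\). By (12),
\[
n+1\ge\frac{\log\big(2+\Delta/(92\varepsilon)\big)}{2Mb\,(5\Delta/4+46\varepsilon)}\ge\frac{\Phi(\varepsilon)}{CM}.
\]
This proves both assertions. □

When \(F\) and \(T\) are known, an evaluation of \(A\) costs one evaluation of \(J\). Theorems 2.5 and 3.1(a) therefore give the following.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, let \(N(\varepsilon)\) be the least number of evaluations of \(A\) needed by an \(\varepsilon\)-accurate method that accesses the problem through \(A\). Then*
\[
\Phi(\varepsilon)/C\le N(\varepsilon)+1\le C\,\Phi(\varepsilon).
\]
*In particular, on the boundary \(h=(1-c)^2/2\), the order of \(N(\varepsilon)+1\) is*
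\[
\frac{\log(1/\varepsilon)}{1-c}\quad\text{for }\kappa=0,\qquad\qquad\frac1{(1-c)\,\varepsilon}\quad\text{for }\kappa=1 .
\]

The next example shows that the linear rate cannot be obtained by tuning (3), or by adding more averaging steps to it.

**Example 3.3.** Let \(H=\mathbb R\), \(G=0\), \(Tx=-cx\) and \(Fx=x-\frac b2(1+x^2)\). Here \(h=b^2/2\), \(\kappa=0\) and \(x^*=1\). The operator \(Ax=cx+\frac b2(1+x^2)\) is increasing on \([0,1]\).

Suppose that every evaluation point, and the output, is a convex combination of \(0\) and earlier values of \(A\). This covers the Picard, Mann, Ishikawa and S-iterations, with arbitrary parameters in \([0,1]\). By induction, the output after \(n\) evaluations lies in \([0,t_n]\), with \(t_n\) as in Lemma 2.1. From (5), \(1/a_{n+1}\le1/a_n+b\), so the error is at least \(1/(1+bn)\).

All these schemes thus need at least \((1/\varepsilon-1)/b\) evaluations. Algorithm 1.3 needs \(O(b^{-1}\log(1/\varepsilon))\) on the whole class \(\kappa=0\).

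**Remark 3.4.** For \(c\ge1/2\), under the hypotheses of Theorem 3.1, part (b) shows that freezing the derivative costs only a constant factor in the number of evaluations of \(T\). Updating \(F'\) at every step, or even solving inclusions for \(F+G\) exactly, cannot improve the order \(\Phi(\varepsilon)\).

**Remark 3.5.** The results determine the optimal cost up to absolute constants, not the exact optimal convergence factor. The numerical constants in Algorithm 1.3 are large and have not been optimized.
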